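# A Variational Proof of the Market Test for Arrow-Debreu Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of d'Aspremont's semidefinite test for the existence of a compactly supported state price measure in a one period market with nonnegative payoffs. A first order optimality condition shows that, among the normalized functions satisfying the test's positivity conditions, the highest price of any portfolio is attained at a semicharacter of the payoff semigroup. The Hahn-Banach and Riesz theorems then produce a representing measure on semicharacters. To obtain a measure on market states we need, as the original proof does, that these semicharacters be point evaluations. We show that this premise cannot be dropped, and give extra positivity conditions that enforce it: finitely many for basket calls and straddles, countably many for general continuous payoffs.

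**Keywords:** Static arbitrage, moment problems, semicharacters, Rayleigh quotient, basket options.

## 1 Introduction

In the tradition of Arrow and Debreu (1954), prices in a one period market are viable when they are expectations under a probability measure on the states. The main theorem of d'Aspremont (2005, §2.2) replaces this unknown measure by a price function $f$ on products of payoffs, and asks that certain matrices built from $f$ be positive semidefinite. Necessity is immediate. The work lies in recovering a measure from $f$, and the original proof obtains this step from the representation theorems of Maserick (1977) and Berg and Maserick (1984). Our aim is to prove it directly, in about a page.

This step is a compact moment problem, for which several proofs are known. Schmüdgen (1991) and Putinar (1993) build a Hilbert space from $f$ and apply the spectral theorem for commuting self-adjoint operators. Other proofs first establish a Positivstellensatz, using maximal quadratic modules (Jacobi 2001, Marshall 2008), Pólya's theorem (Schweighofer 2005) or a reduction to semirings (Schmüdgen 2023, Schmüdgen and Schötz 2024). The recent criteria of Atanasiu (2026) are deduced from an earlier representation theorem of the same type.

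The closest argument to ours is the pure state proof of Burgdorf, Scheiderer and Schweighofer (2012, Theorem 4.5). After an appeal to the Krein-Milman theorem, they show that an extreme functional $L$ is multiplicative by splitting it as $L(a\,\cdot)+L((1-a)\,\cdot)$, where $a$ is a small sum of squares. The delicate point is the positivity of the second term, since $1-a$ need not be a sum of squares. It takes two lemmas on the Taylor polynomials of $\sqrt{1-x}$.

We remove that step. Instead of splitting an extreme functional, we perturb a *maximizing* one by the weight $(1+tq)^2$. This weight is already a square, so it preserves every positivity condition, and the term of order $t$ gives multiplicativity. The proof needs no spectral theory, no Positivstellensatz, no Krein-Milman theorem and no polynomial approximation.

The separate ingredients are classical. Reweighting a functional is called localization by Burgdorf et al. (2012), and is used for rounding by Barak, Kelner and Steurer (2014). The perturbation is Rayleigh's argument for eigenvectors, and the functionals it produces are known as eigenstates (see Schmitt and Schötz 2021). Successive maximization is a standard way to reach an extreme point. Our first step is a familiar estimate (compare Burgdorf et al. 2012, Proposition 3.2), and our last is the compact case of Haviland (1936). The contribution is the way these are combined in Steps 2 and 3 below, which we have not seen elsewhere.

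The rest of this section sets up the market. Section 2 proves the main result and then examines the identification of semicharacters with states. Section 3 treats spread options.

### 1.1 One Period Market

A state is a vector $x\in\mathbb R^n_+$ of asset values at maturity. Besides cash, which costs and pays 1, there are $N=n+m$ securities with prices $p_1,\ldots,p_N$ and payoffs

$$
e_i(x)=x_i\quad(i=1,\ldots,n),\qquad e_{n+j}(x)=s_j(x)\quad(j=1,\ldots,m).
$$

The functions $s_j$ are Borel, nonnegative and bounded on bounded sets. An *arbitrage* is a linear combination of cash and these securities with zero cost and strictly positive payoff in every state. Following d'Aspremont (2005), we work with compact supports: a *state price measure* is a compactly supported probability measure $\mu$ on $\mathbb R^n_+$ with $\mathbf E_\mu[e_i]=p_i$ for all $i$.

### 1.2 Products and Portfolios

The *payoff semigroup* $\mathbb S$ is the countable set of all finite products of $e_1,\ldots,e_N$, including the empty product 1. A *portfolio* is a formal finite real linear combination of elements of $\mathbb S$. Portfolios form a commutative algebra $\mathcal A$, and each $u\in\mathcal A$ has a payoff $u(x)$. We identify every function $f:\mathbb S\to\mathbb R$ with its linear extension to $\mathcal A$.

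To see the idea of the proof, take finitely many states and choose a probability that maximizes the expected payoff of $u$. Then $u$ is almost surely constant, for otherwise reweighting would increase its mean. Breaking ties by maximizing $e_1$, then $e_2$, and so on, makes every payoff constant and leaves a single state. We will run this argument using prices alone, before any measure is known to exist.

## 2 No Arbitrage Conditions

### 2.1 Positive Semidefinite Functions

We use the vocabulary of Berg, Christensen and Ressel (1984).

**Definition 1.** A *semicharacter* is a function $\rho:\mathbb S\to\mathbb R$ with $\rho(1)=1$ and $\rho(st)=\rho(s)\rho(t)$ for all $s,t\in\mathbb S$. It is an *evaluation* if it equals $\rho_x:s\mapsto s(x)$ for some state $x$.

**Definition 2.** A function $f:\mathbb S\to\mathbb R$ is *positive semidefinite* if every finite matrix $(f(t_kt_l))_{k,l}$ with $t_k\in\mathbb S$ is positive semidefinite.

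For $h\in\mathcal A$, expanding a square shows that $s\mapsto f(hs)$ is positive semidefinite exactly when

$$
f(hq^2)\ge0\quad\text{for all }q\in\mathcal A. \tag{1}
$$

The proof of the main result uses three textbook facts.

- A countable product of compact intervals is compact and metrizable.
- (Hahn-Banach) A linear functional on a subspace, dominated there by a sublinear functional defined on the whole space, has a linear extension with the same domination.
- (Riesz) If $\Delta$ is a compact metric space, a positive linear functional $\Lambda$ on $C(\Delta)$ with $\Lambda(1)=1$ is integration against a Borel probability measure.

### 2.2 Main Result: The Market Test

Fix a set $G$ of portfolios with nonnegative payoffs. The original test has $G=\emptyset$. Allowing other sets does not change the proof and will be useful in §2.3. For $\beta>0$, consider the following conditions on $f:\mathbb S\to\mathbb R$:

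- (i) $s\mapsto f(s)$ is positive semidefinite;
- (ii) $s\mapsto f(e_is)$ is positive semidefinite for $i=1,\ldots,N$;
- (iii) $s\mapsto\beta f(s)-\sum_{i=1}^N f(e_is)$ is positive semidefinite;
- (iv) $f(1)=1$ and $f(e_i)=p_i$ for $i=1,\ldots,N$;
- (v) $s\mapsto f(gs)$ is positive semidefinite for each $g\in G$.

Set

$$
H=\Big\{1,\ e_1,\ldots,e_N,\ \beta-\sum_{i=1}^Ne_i\Big\}\cup G,
$$

and let $\Delta$ be the set of semicharacters that are nonnegative on $H$. Functions on $\mathbb S$ carry the topology of pointwise convergence.

**Theorem 3.**

*(a) If $\mu$ is a state price measure, there is no arbitrage, and $f(s)=\mathbf E_\mu[s(x)]$ satisfies (i)–(v) for all large $\beta$.*

*(b) If $f$ satisfies (i)–(v) for some $\beta>0$, then $\Delta$ is compact and carries a probability measure $\nu$ such that*

$$
f(s)=\int_\Delta\rho(s)\,d\nu(\rho)\quad\text{for all }s\in\mathbb S.
$$

*(c) If, in (b), every element of $\Delta$ is an evaluation, there is a state price measure $\mu$ with $f(s)=\mathbf E_\mu[s(x)]$ for all $s\in\mathbb S$, and $\sum_ie_i(x)\le\beta$ on its support. In particular, there is no arbitrage.*

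In d'Aspremont (2005, §2.1), all semicharacters are taken to be evaluations, and the proof given there relies on this. Under that premise, parts (a) and (c) with $G=\emptyset$ are the two directions of his theorem, including the representation of $f$ on all of $\mathbb S$.

**Proof.** For (a), a position with zero cost has zero mean under $\mu$, so its payoff cannot be strictly positive. Once $\beta\ge\sum_ie_i$ on the support of $\mu$, every $h\in H$ has nonnegative payoff there, which gives (1).

For (b), let

$$
\mathcal C=\{L:\mathcal A\to\mathbb R\ \text{linear}\ :\ L(1)=1,\ \ L(hq^2)\ge0\ \text{ for all }h\in H,\ q\in\mathcal A\}.
$$

By (1), $f\in\mathcal C$. Since $\rho(hq^2)=\rho(h)\rho(q)^2$ for a semicharacter $\rho$, the semicharacters in $\mathcal C$ are exactly the elements of $\Delta$.

*Step 1: $\mathcal C$ is compact.* Let $L\in\mathcal C$ and let $e$ be one of the $e_i$. Both $e$ and $\beta-e$ are sums of elements of $H$. Multiplying the identity

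$$
\beta(\beta^2-e^2)=e(\beta-e)^2+(\beta-e)(\beta^2+e^2)
$$

by $q^2$ and applying $L$ therefore gives $L(e^2q^2)\le\beta^2L(q^2)$. If $s$ is a product of $k$ generators, it follows that

$$
L(s)^2\le L(s^2)\le\beta^{2k}, \tag{2}
$$

where the first inequality is $L((s-L(s))^2)\ge0$. So $\mathcal C$ is a closed subset of a countable product of compact intervals. Hence it is compact, as is its closed subset $\Delta$.

*Step 2: the first order condition.* For $L\in\mathcal C$ and $q\in\mathcal A$ with $L(q^2)>0$, define the reweighted functional

$$
L_q(a)=\frac{L(aq^2)}{L(q^2)},\qquad a\in\mathcal A.
$$

Call $F\subseteq\mathcal C$ *stable* if it is nonempty, compact and closed under all such reweightings. A product of squares is a square, so $\mathcal C$ is stable. For a stable set $F$ and $u\in\mathcal A$, let $F[u]$ be the set of maximizers of $L\mapsto L(u)$ on $F$. We claim that $F[u]$ is stable and that

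$$
L(uq)=L(u)L(q)\quad\text{for all }L\in F[u],\ q\in\mathcal A. \tag{3}
$$

The set $F[u]$ is nonempty and compact by continuity. Take $L\in F[u]$ and $q\in\mathcal A$, and put $\lambda=L(u)$. For real $t$ near 0, the functional $L_{1+tq}$ is defined and lies in $F$. Thus $L_{1+tq}(u)\le\lambda$, that is,

$$
0\le L\big((\lambda-u)(1+tq)^2\big)=2t\,L\big((\lambda-u)q\big)+t^2L\big((\lambda-u)q^2\big).
$$

As $t$ takes both signs, its coefficient vanishes, which is (3). Applying (3) to $q^2$ gives $L_q(u)=\lambda$ whenever $L_q$ is defined. So $L_q\in F[u]$, and the claim is proved.

*Step 3: some maximizer is a semicharacter.* Fix $u\in\mathcal A$ and form the nested stable sets

$$
F_0=\mathcal C[u],\qquad F_i=F_{i-1}[e_i]\quad(i=1,\ldots,N).
$$

Pick $\rho\in F_N$. It lies in every $F_i$, so (3) gives $\rho(e_iq)=\rho(e_i)\rho(q)$ for all $i$ and $q$. The $e_i$ generate $\mathbb S$, so $\rho$ is a semicharacter and $\rho\in\Delta$. Also $f(u)\le\rho(u)$, because $\rho\in F_0$. Hence $\Delta$ is nonempty and

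$$
f(u)\le\max_{\rho\in\Delta}\rho(u)\quad\text{for all }u\in\mathcal A. \tag{4}
$$

*Step 4: the measure.* Define $\hat u\in C(\Delta)$ by $\hat u(\rho)=\rho(u)$. If $\hat u=0$, then (4) applied to $\pm u$ gives $f(u)=0$. So $\hat u\mapsto f(u)$ is a well defined linear functional on a subspace of $C(\Delta)$. By (4) and Hahn-Banach, it has a linear extension $\Lambda$ with $\Lambda(\varphi)\le\max\varphi$ for all $\varphi\in C(\Delta)$. Then $\Lambda(\varphi)\le0$ whenever $\varphi\le0$, and $\Lambda(1)=1$. The Riesz theorem gives $\nu$, which proves (b).

For (c), the map $\pi(\rho)=(\rho(e_1),\ldots,\rho(e_n))$ is continuous and $\pi(\rho_x)=x$. Thus $\rho(s)=s(\pi(\rho))$ for $\rho\in\Delta$, and the image $\mu$ of $\nu$ under $\pi$ satisfies $\mathbf E_\mu[s(x)]=f(s)$. It matches the prices by (iv). It is carried by the compact set $\pi(\Delta)\subseteq\mathbb R^n_+$, on which $\sum_ie_i\le\beta$. ∎

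### 2.3 Semicharacters and States

The premise of part (c) is necessary if its conclusion is to hold for all $p$ and $f$. Indeed, any $\rho\in\Delta$ satisfies (i)–(v) with $p_i=\rho(e_i)$. If $\rho(s)=\mathbf E_\mu[s(x)]$ on $\mathbb S$, then each $e_i$ has variance $\rho(e_i^2)-\rho(e_i)^2=0$. So $\rho=\rho_x$ for $\mu$-almost every $x$.

Although d'Aspremont (2005) presents the premise as a general fact, it can fail, and his theorem must be read with it as a hypothesis.

**Example 4.** Let $n=m=1$, $s_1(x)=(x-1)^+$ and $G=\emptyset$. The functions $x^as_1^b$ are distinct, so $f(x^as_1^b)=2^a0^b$, with $0^0=1$, defines a semicharacter. It satisfies (i)–(iv) with $\beta=2$ and $p=(2,0)$. Yet $s_1-x+2$ costs nothing and pays at least 1.

Requiring $f$ to respect all linear identities between payoffs would not help here. If a polynomial $P$ satisfies $P(x,s_1(x))\equiv0$, then $P(x,0)$ vanishes on $[0,1]$, so $f(P(x,s_1))=P(2,0)=0$ already.

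A suitable set $G$ makes the premise true.

**Proposition 5.** *Write $\ell_j=w_j^Tx-K_j\in\mathcal A$ for a basket minus its strike. In each case below, the elements of $G$ have nonnegative payoffs and, for every $\beta$, all elements of $\Delta$ are evaluations. Hence a state price measure exists if and only if (i)–(v) hold for some $f$ and $\beta$.*

1. *Each $s_j$ is a monomial in $x$, and $G=\emptyset$.*
2. *Each $s_j$ is a straddle $|\ell_j|$ or a call $\ell_j^+$. The set $G$ consists of $\pm(s_j^2-\ell_j^2)$ for each straddle, and of $s_j-\ell_j$ and $s_j(\ell_j-s_j)$ for each call.*
3. *Each $s_j$ is continuous. With $\Gamma=\{(e_1(x),\ldots,e_N(x)):x\in\mathbb R^n_+\}$, the set $G$ consists of the portfolios $\sum_i(e_i-c_i)^2-\operatorname{dist}(c,\Gamma)^2$ for $c\in\mathbb Q^N$.*

**Proof.** The payoffs are nonnegative by inspection. Let $\rho\in\Delta$, put $y_i=\rho(e_i)\ge0$, and let $x=(y_1,\ldots,y_n)$. It suffices to show that $y_{n+j}=s_j(x)$ for all $j$.

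In case 1, this follows from multiplicativity.

In case 2, a straddle gives $y_{n+j}^2=\ell_j(x)^2$, so $y_{n+j}=|\ell_j(x)|$. A call gives $y_{n+j}\ge\max(0,\ell_j(x))$ and $y_{n+j}(\ell_j(x)-y_{n+j})\ge0$, which force $y_{n+j}=\ell_j(x)^+$.

In case 3, we have $\|y-c\|\ge\operatorname{dist}(c,\Gamma)$ for all rational $c$. Letting $c\to y$ gives $\operatorname{dist}(y,\Gamma)=0$. The graph $\Gamma$ is closed, so $y\in\Gamma$. ∎

### 2.4 Market Completeness

The uniqueness result of d'Aspremont (2005, §2.3) is also elementary. The semigroup $\mathbb S$ contains all monomials in $x$, so two compactly supported measures representing the same $f$ agree on polynomials. By the Weierstrass theorem, they agree on all continuous functions on the union of their supports, and are therefore equal.

## 3 Example: Spread Options

Take two assets and the straddles

$$
e_3=|x_1-K_1|,\qquad e_4=|x_2-K_2|,\qquad e_5=|x_1-x_2-K_3|.
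$$

The prices $p_1,\ldots,p_4$ are quoted, and we want to bound the price of $e_5$. Fix $\beta$ and choose $G$ as in case 2 of Proposition 5. Condition (v) then expresses the substitution of a polynomial for each squared straddle, which d'Aspremont (2005, §3) uses to reduce the size of the problem.

Let $U$ be the supremum of $\mathbf E_\mu[e_5]$ over probability measures on $\{x\ge0:\sum_ie_i(x)\le\beta\}$ that match the four quotes, with $\sup\emptyset=-\infty$. For $d\ge1$, let $\mathcal A_d$ be the span of the products of at most $d$ generators. Let $U_d$ be the value of the finite semidefinite program

$$
\begin{array}{ll}
\text{maximize} & f(e_5)\\
\text{subject to} & f(1)=1,\quad f(e_i)=p_i\quad(i=1,\ldots,4),\\
& f(hq^2)\ge0\quad(h\in H,\ q\in\mathcal A_d).
\end{array}
$$

As in the hierarchy of Lasserre (2001), $U_d$ decreases to $U$. To see this, note that $U_d\ge U_{d+1}\ge U$, so we may assume that every program is feasible. The proof of (2) for $k\le d$ uses only squares of elements of $\mathcal A_d$. Hence $U_d$ is finite, and feasible points $f_d$ with $f_d(e_5)\ge U_d-1/d$ have a pointwise convergent subsequence, by a diagonal argument. The limit satisfies (i)–(v) with $p_5=\lim U_d$. Theorem 3(c) and Proposition 5 then give $U\ge\lim U_d$.

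## 4 Conclusion

The positivity conditions of the market test define a compact set of price functions that is closed under reweighting by squares. These two properties force the highest price of each portfolio to be attained at a semicharacter, and the representing measure follows. It gives a state price measure whenever the semicharacters in $\Delta$ are evaluations, which for basket calls and straddles is ensured by two extra conditions per option.
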